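# A Logarithmic Variance Threshold for Optimistic Thompson Sampling without Value Truncation in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

O-TS-MDP [Hu et al., 2023] explores a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$ by drawing independent Gaussian samples and clipping them at the empirical means. Over $T$ episodes, it also multiplies the sampling variance by a factor $\kappa=\widetilde\Theta(SH)$, whereas $\kappa=1$ suffices in bandits. We ask how much of this boost is needed once the samples are clipped. As in the original algorithm, values are not truncated. Untried actions receive a constant value $L\ge H$.

We show that $\kappa=O(\ln(SH\ln T))$ gives expected regret $\widetilde O(\sqrt{ASH^4T})$, plus a term polynomial in $S,A,H,L$ and $\ln T$. Conversely, if $\kappa\le(\ln S)/4000$, the expected regret on a two-action MDP is at least $T/(2S^3)$. This holds for large $S$ when $\ln^3S\le H\le S^{1/100}$, $S^3\le T\le\exp(S^{1/100})$ and $L\ge4H^2\ln^3T$. In this range the critical boost is therefore $\Theta(\ln S)$. In a similar range, we locate the threshold for every bounded, nonnegative perturbation of the form $W/\sqrt n$, where $n$ is the visit count. Only the mean of $W$ matters, and its critical value is $\Theta(H\sqrt{\ln S})$.

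## 1 INTRODUCTION

An agent learning an episodic MDP must sometimes play actions that look worse than its current favourite, because its estimates may be wrong. Most provably efficient algorithms encourage this by adding a term to the empirical rewards. If the term is too large, the agent wastes episodes. If it is too small, the agent may abandon the optimal policy.

Upper confidence bound algorithms use a deterministic term. With variance estimates, they match the $\Omega(\sqrt{ASH^3T})$ lower bound [Domingues et al., 2021] up to logarithms [Azar et al., 2017], and for large $T$ up to a constant [Zamir et al., 2026].

Randomized algorithms use noise, and their frequentist analyses inflate its variance. Independent centred Gaussian noise is analysed with an inflation at least linear in $S$ [Russo, 2019, Agrawal et al., 2021]. An inflation of order $\ln(SAHT)$ suffices if all states share one seed [Xiong et al., 2022], or if the best of logarithmically many samples is kept [Tiapkin et al., 2022]. Without inflation, Thompson Sampling can fail for an exponentially long time in linear and combinatorial bandits [Hamidi and Bayati, 2020, Zhang and Combes, 2021]. These negative results concern unclipped samples.

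Optimistic Thompson Sampling (O-TS) replaces a sample that falls below the mean by the mean [Chapelle and Li, 2011, May et al., 2012]. Perrault et al. [2020] use such a clip in semi-bandits, and Hu et al. [2023] bring it to MDPs. Their algorithm O-TS-MDP relies on a variance boost $\kappa=\widetilde\Theta(SH)$ to explore and uses the clip to simplify the analysis. For bandits, they prove that O-TS needs no boost at all. This leaves a natural question: *how much variance boosting does a clipped posterior need in an MDP?*

One might expect the answer to be a constant. Clipped noise has a positive mean, which survives averaging over many states, while independent estimation errors cancel. We show that this argument fails by a logarithmic factor, because the agent's own exploration can prevent the errors from cancelling.

Our contributions are as follows. They concern Algorithm 1 below, which does not truncate values and assigns a constant $L\ge H$ to untried actions.

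(1) **A logarithmic boost suffices.** With $\kappa=O(\ln(SH\ln T))$ and one independent sample per state, action and round, the leading term of the expected regret is $\widetilde O(\sqrt{ASH^4T})$ (Theorem 5). This removes the factor $\sqrt{SH}$ that O-TS-MDP pays for its boost. It also reduces the $\ln T$ in the inflations above to $\ln\ln T$.

(2) **A logarithmic boost is necessary.** For large $S$ and $L$, and $H$ between $\ln^3S$ and a small power of $S$, a boost below a constant times $\ln S$ gives linear regret for a stretched-exponential number of episodes (Corollary 8). More generally, one MDP defeats every suitably bounded reshaping whose mean is below a constant times $H\sqrt{\ln S}$ (Theorem 7). A mean larger by a constant factor suffices with high probability (Theorem 1). To our knowledge, this is the first lower bound on the inflation that clipped samples need as $S$ grows.

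(3) **The boost has a price.** In the range of Theorem 7, and for $T\ge S^8$, every such reshaping has worst-case regret $\Omega(\sqrt{SH^4T\ln S})$, whatever its mean (Section 4.2). So none of them is minimax optimal. The same section corrects the two MDP bounds stated by Hu et al. [2023] by a factor $\sqrt H$.

## 2 LEARNING PROBLEM

We consider an MDP with $S$ states, $A$ actions, $H$ rounds per episode and initial distribution $p_0$. Playing action $a$ in state $s$ in round $t$ yields a reward in $[0,1]$ with mean $\mu_{s,a,t}$ and a next state drawn from $P_{s,a,t}$. We call $(s,a,t)$ a *triple*. The successive observations at a triple are i.i.d. and may be regarded as drawn in advance, independently across triples.

Let $V_t^\pi$ be the value function of a policy $\pi$. Fix an optimal policy $\pi_*$, with value function $V_t^*$. In episode $k$ the agent chooses a policy $\pi_k$ and then starts from $s_1^k\sim p_0$. The regret and the expected regret are

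$$\mathrm{Reg}(T)=\sum_{k=1}^T\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big),\qquad \mathcal R(T)=\mathbb E[\mathrm{Reg}(T)].$$

A first-round value function written without an argument is averaged over $p_0$. We put $r_k=V_1^*-V_1^{\pi_k}$ and write $\mathbb E_k$ for expectation given the first $k-1$ episodes.

## 3 RESHAPED SAMPLING WITH A LARGE MEAN

Let $n_{s,a,t}$, $\widehat\mu_{s,a,t}$ and $\widehat P_{s,a,t}$ be the visit count, empirical mean reward and empirical transition distribution at the start of an episode. A *reshaping* is the law of a random variable $W\ge0$.

**Algorithm 1** Reshaped sampling

**Input:** the law of $W$ and a constant $L\ge H$. In each episode $k$:

1. Draw an independent copy $W_{s,a,t}$ of $W$ for every triple, and set $\widetilde V_{H+1}=0$.
2. For $t=H,\dots,1$ and all $(s,a)$, set
$$\widetilde Q_{s,a,t}=\begin{cases}\widehat\mu_{s,a,t}+W_{s,a,t}/\sqrt{n_{s,a,t}}+\widehat P_{s,a,t}^{\top}\widetilde V_{t+1},&n_{s,a,t}\ge1,\\ L,&n_{s,a,t}=0,\end{cases}$$
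and $\widetilde V_t(s)=\max_a\widetilde Q_{s,a,t}$. Let $\pi_k(s,t)$ be any maximizer.
3. Run $\pi_k$ and update the statistics.

Let $Z$ be standard normal. We write O-TS-MDP$(\kappa)$ for the choice $W=H\sqrt\kappa\max\{Z,0\}$. Hu et al. [2023] use $\kappa=25SH\log^2(ASH^3T^2)$. Their second algorithm, O-TS-MDP$^+$, has $W=5H\log(ASH^3T^2)\max\{Z,2\}$. For an untried triple they set the noise scale to an unspecified large constant. We instead set the sampled value itself to a constant.

### 3.1 GENERAL RESHAPINGS

Suppose that $W\le B$. Define $\iota=\ln(4S^2AH^2T^2)$, $V_{\max}=L+H(B+1)$ and

$$\Gamma=2(B+H\sqrt\iota)H\sqrt{SAT}+6H^2S^2AV_{\max}\iota^2 .$$

Every sampled value lies in $[0,V_{\max}]$.

**Theorem 1.** *Let $\delta\in(0,1)$. Suppose that $0\le W\le B$ and*
$$\mathbb E[W]\ge H\sqrt{\ln\big(SH\log_2(2T)/\delta\big)}.$$
*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that $\mathbb E[\mathrm{Reg}(T)\mathbf 1\{\mathcal E\}]\le4\Gamma+1$.*

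The proof uses the fact that one-sided noise is optimistic in expectation, an idea that Kitamura et al. [2026] use for linear bandits.

For a triple $i=(s,a,t)$, the error after $n$ observations is

$$\varepsilon_i(n)=\widehat\mu_i-\mu_i+(\widehat P_i-P_i)^\top V^*_{t+1}.$$

It is an average of $n$ centred i.i.d. variables with range at most $H$. Put

$$z_i(n)=-\sqrt n\,\varepsilon_i(n)/H,\qquad z_i^*=\max_{n\le T}z_i(n).$$

We write $z_i$ for the value at the current count $n_i$. Let $\mathcal I$ be the set of the $SH$ triples $(s,\pi_*(s,t),t)$.

Let $\mathcal G$ be the event that, for all triples $i$, states $s'$ and counts $1\le n\le T$,

$$|\varepsilon_i(n)|\le H\sqrt{\frac\iota n},\qquad|\widehat P_i(s')-P_i(s')|\le\sqrt{\frac{2P_i(s')\iota}n}+\frac\iota n.\tag{1}$$

Hoeffding's and Bernstein's inequalities give $\mathbb P(\mathcal G)\ge1-1/(HT)$. Let $\mathcal G_k\supseteq\mathcal G$ be the event that (1) holds at the counts of episode $k$.

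Finally, define $c(0)=V_{\max}$ and

$$c(n)=\frac{B+H\sqrt\iota}{\sqrt n}+\frac{5HSV_{\max}\iota}n\qquad(n\ge1).$$

Let $C_k$ be the sum of $c(n_i)$ over the $H$ triples visited in episode $k$. Summing over the visits to each triple and applying Cauchy–Schwarz gives, on every sample path,

$$\sum_{k=1}^TC_k\le\Gamma.\tag{2}$$

Theorem 1 rests on three lemmas, proved in Appendix A.

**Lemma 2.** *(Estimation error). Let $\overline C_k$ be the expectation of $C_k$ given the past and the samples of episode $k$. On $\mathcal G_k$,*
$$r_k/2+\widetilde V_1-V_1^*\le2\overline C_k .$$

**Lemma 3.** *(Optimism). In each episode there are weights $a_i\ge0$, determined by the past, such that*
$$\widetilde V_1-V_1^*\ge\sum_{i\in\mathcal I:\,n_i\ge1}a_i(W_i-Hz_i).$$

**Lemma 4.** *(Empirical deviation). The variables $z_i^*$ are independent, and $\mathbb P(z_i^*>u)\le\log_2(2T)\,e^{-u^2}$ for $u>0$.*

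*Proof of Theorem 1.* Let $\mathcal E$ be the event that $Hz_i^*\le\mathbb E[W]$ for all $i\in\mathcal I$. By Lemma 4, $\mathbb P(\mathcal E)\ge1-\delta$. Let $\mathcal E_k\supseteq\mathcal E$ be the corresponding event for the current values $z_i$.

On $\mathcal E_k$, Lemma 3 gives $\mathbb E_k[\widetilde V_1-V_1^*]\ge0$. Lemma 2 then gives $\mathbb E_k[r_k]\le4\mathbb E_k[C_k]$ on $\mathcal E_k\cap\mathcal G_k$. Both events are determined by the past, so (2) yields

$$\mathbb E[\mathrm{Reg}(T)\mathbf 1\{\mathcal E\}]\le\sum_k\mathbb E[r_k\mathbf 1\{\mathcal E_k\cap\mathcal G_k\}]+HT\,\mathbb P(\mathcal G^c)\le4\Gamma+1.\qquad\square$$

### 3.2 O-TS-MDP$(\kappa)$

To obtain an expected regret bound from Theorem 1, we would need $\delta$ polynomially small in $T$, and hence $\kappa\gtrsim\ln T$. The Gaussian upper tail avoids this cost, because it lets the algorithm recover when $\mathcal E$ fails.

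**Theorem 5.** *If $\kappa\ge64+18\ln(SH\log_2(2T))$, then O-TS-MDP$(\kappa)$ satisfies*
$$\mathcal R(T)=O\Big(H^2\sqrt{\kappa\iota SAT}+H^2S^2A\big(L+H^2\sqrt{\kappa\iota}\big)\iota^2\Big).$$

For the proof, replace $W$ by $\min\{W,B\}$ with $B=3H\sqrt{\kappa\iota}$. The probability that this changes any sample is at most $SAHTe^{-9\iota/2}\le1/(HT)$. The expected regret therefore changes by at most one.

The next lemma adapts the inverse-probability argument of Agrawal and Goyal [2017]. As in Wang and Chen [2018], it asks for large samples on a set of coordinates. Thanks to the clip, this set only needs to contain the badly underestimated triples.

**Lemma 6.** *(Recovery). Under the assumption of Theorem 5, there is a random variable $\Lambda\ge1$ with $\mathbb E[\Lambda^2]\le e$ such that, for every $k\le T$, on $\mathcal G_k$,*
$$\mathbb E_k[V_1^*-\widetilde V_1]\le\Lambda\,\mathbb E_k\big[(\widetilde V_1-V_1^*)_+\big].$$

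*Proof of Theorem 5.* Put $b_k=\mathbb E_k[C_k]$. Since $r_k\ge0$, Lemma 2 gives $\mathbb E_k[(\widetilde V_1-V_1^*)_+]\le2b_k$ on $\mathcal G_k$. Using Lemma 2 again, followed by Lemma 6, we get on $\mathcal G_k$

$$\mathbb E_k[r_k]\le4b_k+2\mathbb E_k[V_1^*-\widetilde V_1]\le8\Lambda b_k .$$

By (2),

$$\mathbb E\Big[\Big(\sum_kb_k\Big)^2\Big]\le2\,\mathbb E\Big[\sum_kb_k\,\mathbb E_k\sum_{j\ge k}C_j\Big]\le2\Gamma^2 .$$

Cauchy–Schwarz now gives $\mathcal R(T)\le8\sqrt{2e}\,\Gamma+2$. $\square$

## 4 LOWER BOUNDS

### 4.1 RESHAPED SAMPLING WITH A SMALL MEAN

We now show that the factor $\sqrt{\ln S}$ in Theorem 1 cannot be removed.

**Theorem 7.** *Let $S$ exceed a universal constant, and let*
$$\ln^3S\le H\le B\le S^{1/50},\qquad L\ge4B^3/H.$$
*There is an MDP with $S$ states, two actions and horizon $H$, depending only on $S,H,B$, with the following property. If*
$$0\le W\le B,\qquad\mathbb E[W]\le\frac{H\sqrt{\ln S}}{150},\qquad S^3\le T\le\exp(S^{1/50}),$$
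*then Algorithm 1 has $\mathrm{Reg}(T)\ge T/S^3$ with probability at least $0.9$.*

In the same range, Theorem 1 applies with $\delta=0.1$ as soon as $\mathbb E[W]\ge1.1H\sqrt{\ln S}$. The two conditions on the mean thus differ by a constant factor, whatever the shape of the law. As for the condition on $L$, values can reach $HB$ even when every triple has been tried. The theorem asks $L$ to exceed this by the factor $4(B/H)^2$.

**Corollary 8.** *Let $S$ exceed a universal constant. Suppose that $\ln^3S\le H\le S^{1/100}$, $S^3\le T\le\exp(S^{1/100})$ and $L\ge4H^2\ln^3T$. There is a two-action MDP on which O-TS-MDP$(\kappa)$ has $\mathcal R(T)\ge T/(2S^3)$ for every $\kappa\le(\ln S)/4000$.*

*Proof.* We have $\mathbb E[W]=H\sqrt{\kappa/(2\pi)}\le H\sqrt{\ln S}/150$. Take $B=H\ln T$. The probability that any sample exceeds $B$ is at most $2SHT\cdot T^{-2000}$. Apply Theorem 7 to $\min\{W,B\}$. $\square$

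In the range of Corollary 8, Theorem 5 applies with $\kappa=20\ln S$.

**The idea.** The optimal action leads to one of many identical lotteries. We make the agent draw each lottery about $2\ln x$ times, where $x$ is a small power of $S$. A fraction of order $1/x$ of the lotteries never win. We then make the agent draw all the *other* lotteries many more times, which erases both their errors and their noise.

Each unlucky lottery keeps an error of order $-H$ and a mean boost of about $\mathbb E[W]/\sqrt{\ln x}$. The average over all lotteries is therefore too low, and independent noise almost never lifts it. The agent follows this schedule by itself, because it is attracted by untried actions that run out at prescribed times.

**The MDP.** Set

$$x=\lceil S^{1/50}\rceil,\quad v=x^8,\quad m=x^{17},\quad h=\lfloor H/2\rfloor,\quad D=\lfloor\log_2S\rfloor-2,\quad N=2^D,$$

$$p=\frac h{640DB},\qquad\rho=\frac h{100B},\qquad\Delta=x^{-2},$$

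$$k_0=\frac{4N}p,\qquad k_1=\Big(1+\frac{2\ln x}v\Big)k_0,\qquad k_2=2k_0 .$$

Asymptotic notation in this section refers to $S\to\infty$, uniformly in the other parameters. We have $N=\Theta(x^{50})$ and $1/(640x)\le p\le\rho$. There are five kinds of states.

*Timers.* Timers $0,1,2$ are complete binary trees with $D$ levels, occupying the last $D$ rounds. The two actions lead deterministically to the two subtrees. Each timer has $N-1$ states and $N$ action sequences.

*Lanes.* In each lane $y_0,\dots,y_4$, the two actions are identical. Lane $y$ pays a deterministic reward $\mu_y$ in each of the rounds $3,\dots,h+2$. The agent stays in the lane, except that in round $H-D$ it moves to the root of the lane's timer with probability $e_y$.

| Lane | $\mu_y$ | Timer | $e_y$ | Initial probability |
|---|---|---|---|---|
| $y_0$ | $0$ | 0 | $16p$ | $1/64$ |
| $y_1$ | $0$ | 1 | $p$ | $k_0/(4k_1)$ |
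| $y_2$ | $1$ | 2 | $p$ | $1/40$ |
| $y_3$ | $1/2$ | none | $0$ | the remainder |
| $y_4$ | $3/4-\Delta/h$ | 2 | $4p$ | $1/40$ |

*Lotteries.* In round 2 there are states $\ell_1,\dots,\ell_m$. Action *idle* leads to $y_0$. Action *draw* leads to $y_2$ (a win) or $y_3$ (a loss) with equal probability.

*Gates.* In round 1 there are states $g_1,\dots,g_m$, each with initial probability $v/(\rho k_0)$. At $g_j$, action *skip* leads to $y_3$. Action *probe* leads to $\ell_j$ with probability $\rho$, and to $y_1$ otherwise.

*The main state.* In round 1 there is a state $o$ with initial probability $S^{-2}$. Action *spread* leads to a uniformly random lottery. Action *settle* leads to $y_4$.

All other rewards are zero. We pad the MDP with unreachable states to obtain $S$ states. The gates have total initial probability $O(x^{-25})$, and every lane has initial probability at least $1/64$. At $o$, *spread* is worth $3h/4$ and *settle* is worth $3h/4-\Delta$.

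**Notation for the proof.** We run the algorithm indefinitely and draw the following in advance:

- for each episode, its initial state and a coin that decides where a probe would lead;
- for each lottery, the outcomes of its successive draws;
- the successive destinations $J_1,J_2,\dots$ of *spread*.

An episode is an *opportunity* for $j$ if it starts at $g_j$ and its coin would send a probe to $\ell_j$. This has probability $\lambda=v/k_0$.

An episode is *exceptional* if, in some lane and round, its policy selects an action whose count is below $v$. A timer is *open* until all its action sequences have been executed. Let $K_r$ be the episode in which timer $r$ closes.

We need four lemmas, proved in Appendix B.

**Lemma 9.** *(Timers). A timer closes on its $N$-th visit. The sampled value of its root lies in $[L,2L]$ while it is open, and in $[0,DB]$ afterwards.*

**Lemma 10.** *(Typical behaviour). With probability $1-o(1)$, all of the following hold.*

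*(a) No exceptional episode starts at a gate or at $o$. None of the first $3k_0$ episodes starts at $o$.*

*(b) At every lane, gate or lottery triple with count at least $v/4$, the empirical transition probabilities are within $x^{-3}$ of the true ones. Every lottery drawn at least $20\ln S$ times has won at least a quarter of its draws.*

*(c) $|K_r-k_r|\le x^{-20}k_r$ for $r=0,1,2$.*

*(d) Every $j$ has at least $v/2$ opportunities in each of $[1,0.9k_0]$ and $[1.1k_0,1.9k_0]$.*

*(e) $J_1,\dots,J_v$ are distinct. None of them has an opportunity within $2x^{-20}k_0$ episodes of $k_0$ or $k_1$.*

On this event, in a non-exceptional episode, the value of lane $y$ in round 2 or 3 is

$$\widetilde V(y)=h\mu_y+\eta_y+\widehat e_y\Theta_y,\qquad0\le\eta_y\le x^{-2},\qquad e_y/2\le\widehat e_y\le2e_y.\tag{3}$$

Here $\Theta_y$ is the sampled value of the root of the lane's timer, and $\widehat e_y$ is the empirical entry probability. The term $\eta_y\le HB/\sqrt v$ collects the noise along the lane.

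Call a lottery *unlucky* if it has not won by the end of episode $K_1$.

**Lemma 11.** *(Selective sampling). On the event of Lemma 10, the following hold.*

*(i) By the end of episode $K_1$, lottery $j$ has been drawn exactly once more than the number of its opportunities in $(K_0,K_1]$.*

*(ii) In $(K_1,K_2]$, no unlucky lottery is visited, and every other lottery is drawn at least $v/2$ times.*

*(iii) After $K_2$, no probe is played, and the policy of every non-exceptional episode selects draw at all lotteries.*

**Lemma 12.** *(Negative bias). Let $R_i$ be the number of opportunities of $J_i$ in $(k_0,k_1]$. Let $I_i$ indicate that the first $R_i+1$ draws of $J_i$ are losses, and put*
$$Y_i=I_i\Big(\frac h{2(R_i+2)}-\frac h4+\frac{\mathbb E[W]}{\sqrt{R_i+2}}\Big).$$
*With probability $1-o(1)$, we have $\frac1v\sum_{i=1}^vY_i\le-h/(20x)$.*

*Proof of Theorem 7.* We show that, with probability $1-o(1)$, *spread* is played at most $v$ times in the first $T$ episodes.

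Suppose that it is played a $v$-th time. Let $n_i$ and $q_i$ be the number of draws and the win frequency of lottery $J_i$ at the end of that episode. Later samples are independent of the history up to that point. If the $J_i$ are distinct and all $n_i\ge1$, Hoeffding's inequality shows that

$$\frac1v\sum_{i=1}^v\frac{W_i-\mathbb E[W]}{\sqrt{n_i}}\le x^{-2}\tag{4}$$

fails in a given later episode with probability at most $\exp(-2vx^{-4}/B^2)\le e^{-2x^2}$. Here $W_i$ is the sample for *draw* at $J_i$. Since $T\le e^x$, we may assume that (4) holds in all later episodes up to $T$. We may also assume the events of Lemmas 10 and 12.

State $o$ is first visited after $K_2$. By Lemmas 10(e) and 11(iii), each $J_i$ has been drawn exactly once since $K_2$. Its statistics cannot change again until *spread* is played again. There are two cases.

- If $J_i$ is not unlucky, then $n_i\ge v/2$ and $|q_i-1/2|\le x^{-3}$.
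- If $J_i$ is unlucky, then $n_i=R_i+2$ and $q_i\le1/n_i$.

By Lemmas 10(c), 10(e) and 11(i), the second case occurs exactly when $I_i=1$. In both cases,

$$\Big(q_i-\frac12\Big)\frac h2+\frac{\mathbb E[W]}{\sqrt{n_i}}\le Y_i+O(x^{-2}).\tag{5}$$

Consider a later episode that starts at $o$ while *spread* still has count $v$. It is not exceptional. Let $\Theta\in[0,DB]$ be the value of the root of timer 2. By (3), (4), (5) and Lemma 12,

$$\begin{aligned}\widetilde Q(\text{spread})&\le\frac B{\sqrt v}+\frac1v\sum_{i=1}^v\Big(\frac h2+\frac{q_ih}2+\frac{W_i}{\sqrt{n_i}}\Big)+x^{-2}+2p\Theta\\&\le\frac{3h}4-\frac h{20x}+O(x^{-2})+2p\Theta .\end{aligned}$$

The value of *settle* is $L$ if it is untried. Otherwise, by (3), it is at least $3h/4-x^{-2}+2p\Theta$. In either case *settle* is strictly preferred, so the count of *spread* stays at $v$.

With probability $1-o(1)$, at least $T/(2S^2)$ episodes start at $o$. All but $v$ of them lose $\Delta$. Hence

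$$\mathrm{Reg}(T)\ge x^{-2}\Big(\frac T{2S^2}-v\Big)\ge\frac T{S^3}.\qquad\square$$

### 4.2 THE PRICE OF A LARGE MEAN

A large mean prevents the failure above, but the agent pays for it in every round.

**Theorem 13.** *There are universal constants $c,C>0$ such that the following holds. Let $A\ge2$, $B\ge H$, $0\le W\le B$, $\mathbb E[W]\ge1$, $L>H(B+1)$ and $T\ge CSAB^4$. On some MDP, Algorithm 1 has*
$$\mathcal R(T)\ge c\,\mathbb E[W]\,H\sqrt{SAT}.$$

The proof is in Appendix C. Combine this result with Theorem 7, in the range of that theorem and for $T\ge S^8$. Every law on $[0,B]$ then has expected regret $\Omega(H^2\sqrt{ST\ln S})$ on some two-action MDP.

After a negligible truncation of the Gaussians, Theorem 13 also covers both algorithms of Hu et al. [2023]. Our convention for untried triples is used only to ensure that all of them are tried early. For large $T$, the theorem gives $\Omega(\sqrt{AS^2H^5T})$ for O-TS-MDP and $\Omega(\sqrt{ASH^4T})$ for O-TS-MDP$^+$.

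Each of these exceeds the upper bound stated in that paper by a factor $\sqrt H$. The discrepancy comes from the sum of $H/\sqrt n$ over the visited triples. Over $T$ episodes, that is, $HT$ steps, this sum can be of order $\sqrt{ASH^4T}$ rather than $\sqrt{ASH^3T}$.

## 5 CONCLUSION AND FUTURE WORK

Clipping gives the noise a positive mean, and this allows the variance boost of O-TS-MDP to fall from $\widetilde\Theta(SH)$ to $O(\ln(SH\ln T))$. In the range of Corollary 8, the boost cannot fall below order $\ln S$. The agent can be led to resample exactly the states it has not badly underestimated, so the logarithm from the union bound over states is needed.

Two questions remain open. First, our lower bound uses sampled values far above $H$. We do not know whether a constant boost suffices when values are truncated to $[0,H]$. Second, the lower bound assumes $H\ge\ln^3S$, and we have not optimized its constants. The threshold for constant horizons, and the sharp constant in front of $\ln S$, are unknown.

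## A PROOFS FOR SECTION 3

*Proof of Lemma 2.* Condition on the past and on the samples, and write $\pi=\pi_k$. If the triple $i=(s,\pi(s,t),t)$ has count $n\ge1$, then

$$(\widetilde V_t-V_t^\pi)(s)=\frac{W_i}{\sqrt n}+\varepsilon_i(n)+(\widehat P_i-P_i)^\top(\widetilde V_{t+1}-V^*_{t+1})+P_i^\top(\widetilde V_{t+1}-V^\pi_{t+1}).$$

We treat the third term as in Azar et al. [2017]. By (1) and the AM–GM inequality,

$$|\widehat P_i(s')-P_i(s')|\le\frac{P_i(s')}{8H}+\frac{5H\iota}n.$$

Therefore

$$|\widetilde V_t-V_t^\pi|(s)\le c(n)+\Big(1+\frac1{8H}\Big)P_i^\top|\widetilde V_{t+1}-V^\pi_{t+1}|+\frac1{8H}P_i^\top(V^*_{t+1}-V^\pi_{t+1}).$$

This also holds for $n=0$, since $c(0)=V_{\max}$.

Take expectations along the trajectory of $\pi$. The expectation of $(V^*_{t+1}-V^\pi_{t+1})(s_{t+1})$ is the expected sum of the optimality gaps of the actions played after round $t$. It is thus at most $r_k$. Unrolling the recursion gives

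$$\widetilde V_1-V_1^\pi\le e^{1/8}\big(\overline C_k+r_k/8\big)\le2\overline C_k+r_k/2 .$$

Substituting $V_1^\pi=V_1^*-r_k$ proves the claim. $\square$

*Proof of Lemma 3.* Let $i=(s,\pi_*(s,t),t)$. If $i$ is untried, then $\widetilde V_t(s)\ge L\ge V_t^*(s)$. Otherwise, $\widetilde V_t(s)\ge\widetilde Q_i$ gives

$$(\widetilde V_t-V^*_t)(s)\ge\frac{W_i-Hz_i}{\sqrt{n_i}}+\widehat P_i^\top(\widetilde V_{t+1}-V^*_{t+1}).$$

Run $\pi_*$ from $p_0$ under $\widehat P$, stopping at the first untried triple. Let $d_i$ be the probability of reaching $i$. Unrolling the last display proves the claim with $a_i=d_i/\sqrt{n_i}$. $\square$

*Proof of Lemma 4.* Each $z_i^*$ depends only on the observations drawn in advance for triple $i$, which gives independence.

Suppose that $z_i(n)>u$ for some $n\in[2^j,2^{j+1})$. Then one of the first $2^{j+1}$ partial sums of the centred observations is below $-Hu2^{j/2}$. By Hoeffding's maximal inequality, this has probability at most $e^{-u^2}$. At most $\log_2(2T)$ values of $j$ are needed. $\square$

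*Proof of Lemma 6.* Here $W=\min\{H\sqrt\kappa\max\{Z,0\},B\}$ with $B\ge3H\sqrt\kappa$, so $\mathbb E[W]\ge H\sqrt\kappa/3$. Call a tried triple $i\in\mathcal I$ *low* if $z_i>\sqrt\kappa/3$. Let $X$ be the sum in Lemma 3, and put

$$U=\sum_{i\text{ low}}a_iHz_i.$$

The terms of $X$ that are not low have nonnegative conditional mean, and $W\ge0$. Hence

$$\mathbb E_k[V_1^*-\widetilde V_1]\le-\mathbb E_k[X]\le U.$$

Let $F$ be the event that $W_i\ge2Hz_i$ for every low $i$. The other samples are independent of $F$, so

$$\mathbb E_k\big[(\widetilde V_1-V_1^*)_+\big]\ge\mathbb E_k[X\mathbf 1\{F\}]\ge\mathbb P_k(F)\,U.$$

It remains to bound $1/\mathbb P_k(F)$. On $\mathcal G_k$ we have $2Hz_i\le2H\sqrt\iota\le B$, so the truncation does not affect $F$. For $u\ge2/3$ we have $\mathbb P(Z\ge u)\ge e^{-4u^2}$. Indeed, this holds at $u=2/3$, and the Gaussian hazard rate is at most $u+1/u\le8u$. Thus

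$$\frac1{\mathbb P_k(F)}\le\prod_{i\text{ low}}e^{16z_i^2/\kappa}\le\Lambda:=\prod_{i\in\mathcal I}\exp\Big(\frac{16(z_i^*)^2}\kappa\,\mathbf 1\{z_i^*>\sqrt\kappa/3\}\Big).$$

Integrating the tail bound of Lemma 4 gives

$$\mathbb E\big[e^{(z_i^*)^2/2}\mathbf 1\{z_i^*>\sqrt\kappa/3\}\big]\le2\log_2(2T)\,e^{-\kappa/18}\le\frac1{SH}.$$

Since $32/\kappa\le1/2$ and the $z_i^*$ are independent, $\mathbb E[\Lambda^2]\le(1+1/(SH))^{SH}\le e$. $\square$

## B PROOFS FOR SECTION 4.1

*Proof of Lemma 9.* Call an action in a timer *unfinished* if some action sequence through it has not been executed. By backward induction, an unfinished action has sampled value in $[L,L+DB]$, and a finished action has sampled value in $[0,DB]$.

Since $L>DB$, a visit to an open timer uses only unfinished actions. It therefore executes a new sequence, and there are $N$ sequences. $\square$

*Proof of Lemma 10.* (a) Whether an episode is exceptional is decided before its initial state is drawn. In an exceptional episode, the agent starts in the lane concerned and stays there with probability at least $1/128$. It then increases a count that is below $v$.

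There are $10H$ lane triples, so the expected total number of exceptional episodes is at most $1280Hv=O(x^9)$. Each of them starts at a gate or at $o$ with probability $O(x^{-25})$. This proves the first claim. The second follows from $k_0=O(Sx)=o(S^2)$.

(b) Only $O(m)$ of these triples have random transitions, and each has two possible outcomes. By Hoeffding's inequality, the failure probability is at most

$$O(m)\sum_{n\ge v/4}e^{-2nx^{-6}}+m\sum_{n\ge20\ln S}e^{-n/8}=o(1).$$

(c) By the choice of initial probabilities, each episode starts in a lane and enters timer $r$ with probability exactly $N/k_r$. This is independent of the past and of the policy. The number of such visits by episode $(1\pm x^{-20})k_r$ has mean $N\pm\Theta(x^{30})$ and standard deviation $O(x^{25})$.

All other visits come from episodes that start at a gate or at $o$. The expected number of these among the first $3k_0$ episodes is $O(mv/\rho)=O(x^{26})$. The claim follows from Lemma 9 and the inequalities of Chebyshev and Markov.

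(d) Each count is binomial with mean at least $0.8v-1$. Apply a Chernoff bound and a union bound over $j$.

(e) A collision has probability at most $v^2/m=1/x$. The $J_i$ are independent of the opportunities. The expected number of their opportunities in the two windows is $O(v\lambda x^{-20}k_0)=O(x^{-4})$. $\square$

*Proof of Lemma 11.* Only non-exceptional episodes visit gates and lotteries, so we may use (3). Together with Lemma 9, it gives $\widetilde V(y)\ge h\mu_y$ and

$$\begin{aligned}\widetilde V(y)&\le h\mu_y+h/10&&\text{if }y\text{ has no open timer},\\ e_yL/2\le\widetilde V(y)&\le h+1+4e_yL&&\text{if its timer is open}.\end{aligned}\tag{6}$$

In particular, every lane has value at most $L/10$, and a tried *skip* has value in $[h/2,2B]$. The assumptions on $L$ and $H$ give $\rho pL=\Omega(BH/\ln S)=\Omega(B\ln^2S)$. Hence, for large $S$,

$$\rho pL\ge200B\ln S.\tag{7}$$

Lemma 10(c) gives $K_0<K_1<K_2$. By Lemma 10(a), lotteries are reached only through gates up to episode $K_2$. We consider the four periods in turn.

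*Episodes up to $K_0$.* All timers are open. A lottery has value at least that of *idle*, which is at least $8pL$. Lane $y_1$ has value at least $pL/2$. So *probe* has value at least $pL/2>2B$, and *skip* is played at most once at each gate.

A tried action at a lottery has value at most $B+L/10<L$. Hence both actions are tried in the first two visits. From then on, *probe* has value at most $2B+L/10<L$, so *skip* is tried no later than the next visit to the gate.

Once tried, *draw* has value at most $B+h+1+4pL<8pL$, so the agent prefers *idle*. By Lemma 10(d), at the end of this period every *draw* and every *skip* has count exactly one. Every *idle* and every *probe* has count at least $v/4$, so its noise is at most $2x^{-3}$ from then on.

*Episodes in $(K_0,K_1]$.* Timer 0 is closed. In this period and all later ones, *idle* has value at most $h/10+2x^{-3}$, while *draw* has value at least $h/2$. Thus *draw* is always selected.

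Timer 1 is still open, so *probe* has value at least $(1-2\rho)pL/2>2B$. Every opportunity therefore produces a draw. This proves (i).

*Episodes in $(K_1,K_2]$.* Only timer 2 is open. Suppose that lottery $j$ has won. By Lemma 10(b), its win frequency is always at least $1/(20\ln S)$ from then on. By (6) and (7), *probe* at $g_j$ has value at least

$$\frac\rho2\cdot\frac1{20\ln S}\cdot\frac{pL}2>2B.$$

Every opportunity for $j$ produces a draw, and Lemma 10(d) provides at least $v/2$ opportunities.

Suppose instead that lottery $j$ has never won. Its empirical transitions reach only $y_0$ and $y_3$, so its value is at most $2B$. The value of *probe* at $g_j$ is then at most

$$2x^{-3}+2\rho\cdot2B+h/10<h/2.\tag{8}$$

The agent skips, and the lottery is not visited. This proves (ii).

*Episodes after $K_2$.* No timer is open. Every lottery has value at most $B+1.1h\le2B$, so (8) applies to all gates. This proves (iii). $\square$

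*Proof of Lemma 12.* Condition on distinct $J_1,\dots,J_v$. Their total number of opportunities in $(k_0,k_1]$ is binomial with success probability $v\lambda$, and each opportunity belongs to a uniformly random one of them.

Le Cam's inequality bounds the total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ by $nq^2$. Here $\lambda(k_1-k_0)=2\ln x$ and $\lambda=O(x^{-42})$. At a total variation cost of $O(v^2\lambda\ln x)=o(1)$, we may therefore take the $R_i$ to be independent $\mathrm{Poisson}(2\ln x)$ variables. The outcomes of the draws are independent of the opportunities, so the $Y_i$ are then i.i.d.

We have

$$\mathbb P(I_i=1)=\mathbb E\big[2^{-R_i-1}\big]=\frac1{2x}.$$

Given $I_i=1$, the variable $R_i$ is $\mathrm{Poisson}(\ln x)$. The conditional mean of $1/(R_i+2)$ is thus at most $1/\ln x$. By Jensen's inequality,

$$\mathbb E[Y_i]\le\frac1{2x}\Big(\frac h{2\ln x}-\frac h4+\frac{\mathbb E[W]}{\sqrt{\ln x}}\Big)\le-\frac h{15x}.$$

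The last step uses $\mathbb E[W]/\sqrt{\ln x}\le H\sqrt{50}/150\le h/10$ and holds for large $S$.

Finally, $|Y_i|\le2x$, so the average of the $Y_i$ has standard deviation at most $2x^{-3}$. Chebyshev's inequality completes the proof. $\square$

## C PROOF OF THEOREM 13

Write $\overline w=\mathbb E[W]$. We first find $w\le B$ such that $q=\mathbb P(W\ge w)$ satisfies

$$\mathbb P(W\le w)\ge1/2,\qquad w\sqrt q\ge\overline w/3.$$

If a median of $W$ is at least $\overline w/2$, take that median. Otherwise, every $w\ge\overline w/2$ satisfies the first condition. If none of them satisfied the second, we would obtain the contradiction

$$\overline w\le\frac{\overline w}2+\int_{\overline w/2}^\infty\frac{\overline w^2}{9w^2}\,dw<\overline w.$$

Set

$$\tau=\Big\lfloor\frac T{6S}\Big\rfloor,\qquad n=\Big\lfloor\frac{q\tau}{4A}\Big\rfloor,\qquad\Delta=\frac w{3\sqrt n}.$$

Since $q\ge1/(9B^2)$, a sufficiently large $C$ ensures that $n\ge B^2$, $\Delta\le1$ and $\tau\ge AH$.

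Let all $S$ states be absorbing and let $p_0$ be uniform. In every round, action 1 pays $\Delta$ and the other actions pay zero. Since $L>H(B+1)$, each episode that starts at $s$ tries a new triple until all $AH$ triples of $s$ have been tried. After that, all actions at $(s,t)$ have the same continuation value.

Fix $(s,t)$. Let $N'$ be the number of suboptimal actions played there in the first $3\tau$ episodes that start at $s$. Consider any of the last $\tau$ of these episodes, and suppose that fewer than $(A-1)n$ suboptimal actions have been played there so far. Then some suboptimal action has count below $n$, and action 1 has count at least $\tau\ge4n$.

With probability at least $q/2$, the noise of the former is at least $w/\sqrt n$ and the noise of action 1 is at most $w/(2\sqrt n)$. The difference exceeds $\Delta$, so a suboptimal action is played. By Markov's inequality,

$$\mathbb E[N']\ge\frac{q\tau}2\Big(1-\frac{\mathbb E[N']}{(A-1)n}\Big).$$

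It follows that $\mathbb E[N']\ge\min\{q\tau/4,(A-1)n/2\}\ge An/4$.

With probability at least $1/2$, state $s$ starts at least $3\tau$ of the $T$ episodes. This event is independent of $N'$. Summing over $(s,t)$ gives

$$\mathcal R(T)\ge\frac{SH\cdot An\Delta}8=\frac{SHAw\sqrt n}{24}\ge c\,\overline w\,H\sqrt{SAT}.\qquad\square$$
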